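# Certificates of Efficiency for ρ-Convex Multiobjective Programs

Claude

*Autonomous unpublished manuscript*

Egudo's duality theorems prove efficiency from values and gradients at one point when the multiplier-weighted sum of the convexity moduli is positive, or is zero with positive objective multipliers. Given a constraint qualification and a nonzero critical direction, we show that in every other case no finite set of evaluations proves efficiency. When the sum is negative at a nondegenerate solution, and a mild global condition holds, efficiency to within ε takes order log(1/ε) evaluations. A convex determinant problem governs how these can be divided among the objectives and constraints. Its value Δ, when at least 2, gives the coefficient of log(1/ε) up to a factor polynomial in the dimension. The Lagrangian does not determine Δ, and we find sharp bounds for Δ in terms of its reduced Hessian.

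## 1. Introduction and Preliminaries

This paper asks how many evaluations it takes to prove that a feasible point $x^0$ is efficient for

$$\text{(VOP)}\qquad \text{Minimize } (f_1(x),\dots,f_p(x))\quad\text{subject to } g_j(x)\le 0,\quad j=1,\dots,m.$$

The functions are differentiable on $\mathbb R^n$. All that is known in advance is that $f_i$ is $\rho_i$-convex and $g_j$ is $\sigma_j$-convex, for given real moduli. Following Vial [17], $f$ is $\rho$-convex if

$$f(x)\ge f(u)+\nabla f(u)\cdot(x-u)+\rho|x-u|^2\quad\text{for all }x,u.\tag{1}$$

Egudo [8] studied the Wolfe and Mond–Weir duals of (VOP) in this setting. Suppose that

$$\sum_i\tau_i\nabla f_i(x^0)+\sum_j y_j\nabla g_j(x^0)=0,\quad y\cdot g(x^0)=0,\quad \tau,y\ge0,\quad \sum_i\tau_i=1,\tag{2}$$

so that $(x^0,\tau,y)$ is feasible for both duals. His Theorems 2 and 5 and their corollaries show that $x^0$ is efficient if either

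(a) all $\tau_i>0$ and $\sum\tau_i\rho_i+\sum y_j\sigma_j\ge0$, or

(b) $\sum\tau_i\rho_i+\sum y_j\sigma_j>0$.

This argument uses data at one point. Can data at more points do better, and how many are needed when (a) and (b) fail?

Translate so that $x^0=0$ and $f_i(0)=0$ for $i\in P=\{1,\dots,p\}$. Write $f_{p+j}=g_j$, $\rho_{p+j}=\sigma_j$, $w=(\tau,y)$ and $a_i=\nabla f_i(0)$. The set $J=\{i:f_i(0)=0\}$ indexes the objectives and the active constraints. Put $q=\#J$.

**Definition 1.** A *sample* is a family $S=(S_1,\dots,S_{p+m})$ of finite subsets of $\mathbb R^n$, each containing $0$. A program $(\tilde f_i)$ is *consistent* with $S$ if each $\tilde f_i$ is differentiable, is $\rho_i$-convex, and has the same values and gradients as $f_i$ on $S_i$. For $\varepsilon\ge0$, the sample is an *ε-certificate* if no consistent program has a point $x$ with

$$\tilde f_i(x)\le0\ \text{ for all } i,\qquad \tilde f_k(x)<-\varepsilon\ \text{ for some }k\in P.\tag{3}$$

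A 0-certificate proves efficiency. An ε-certificate proves that $x^0$ solves, to within ε, each of the Chankong–Haimes subproblems used in [8]. Any method that reaches this conclusion with certainty from values and gradients, adaptively or not, has found a certificate.

Section 2 shows that (a) and (b) are exactly the cases in which a 0-certificate exists, given a constraint qualification and a nonzero critical direction. Section 3 bounds the sizes of ε-certificates at nondegenerate solutions as $\varepsilon\to0$, function by function. Section 4 shows that programs with the same moduli, multipliers and Lagrangian can have costs differing by a factor exponential in $n$.

Conditions like (a) and (b) have been carried over to wider classes of functions, for example by Preda [14], as sufficient conditions. Certificates made of several gradients were studied for convex minimization by Basu et al. [3]. For one Lipschitz objective, Hansen, Jaumard and Lu [10] and Bachoc, Cesari and Gerchinovitz [2] expressed the cost of certified optimization by an integral. The bounds in [2] are not asymptotic, but their constants differ exponentially in the dimension. Work on the cluster problem [12, 13, 18] estimates from second-order data how many boxes a branch-and-bound scheme visits near a minimizer. I know of no earlier converse to (a) and (b) of the kind given here, nor of matching bounds for several functions.

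Our proofs use the lower envelopes

$$F_i(x)=\max_{u\in S_i}\{f_i(u)+\nabla f_i(u)\cdot(x-u)+\rho_i|x-u|^2\},$$

familiar from Breiman and Cutler [5]. The function in braces is called the *cut* at $u$.

**Lemma 1.** *Every consistent program has $\tilde f_i\ge F_i$. For every $\delta>0$ there is a consistent program with $|\tilde f_i-F_i|\le\delta$ everywhere, and with $\tilde f_i(x)=a_i\cdot x+\rho_i|x|^2$ near $0$ for $i\in J$.*

*Proof.* The first statement is (1). The function $F_i-\rho_i|x|^2$ is the maximum of the affine tangents to the convex function $f_i-\rho_i|x|^2$ at the points of $S_i$. An affine minorant that touches a differentiable function at $u$ is its tangent at $u$. Hence, near each $u\in S_i$, the maximum equals that tangent.

Convolve the maximum with a smooth, even probability density of small support. This preserves convexity, changes the function uniformly little, and changes nothing near $S_i$. Now add back $\rho_i|x|^2$. ∎

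## 2. Exact Certificates

A *critical direction* is a vector $v$ with $a_i\cdot v\le0$ for all $i\in J$. A nonzero one always exists if $q\le n$. The Mangasarian–Fromovitz qualification says that no nontrivial nonnegative combination of the active constraint gradients vanishes.

**Theorem 1 (Exact Certificates).** *Assume that the Mangasarian–Fromovitz qualification holds at $x^0$ and that there is a nonzero critical direction. Then the following are equivalent:*

(i) *some sample is a 0-certificate;*

(ii) *the sample with every $S_i=\{x^0\}$ is a 0-certificate;*

(iii) *some solution of (2) satisfies (a) or (b).*

*Proof.* That (iii) implies (ii) is Egudo's argument. If (3) held with $\varepsilon=0$, then $x\ne0$ and

$$0\ge\sum_{i\in J}w_i\tilde f_i(x)\ge\Big(\sum_{i\in J}w_i\rho_i\Big)|x|^2 .$$

This contradicts (b). Under (a) the first inequality is strict, which is again a contradiction. Clearly (ii) implies (i).

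Assume (i), and consider the linear program

$$\text{Minimize }\sum_{i\in P}(a_i\cdot z+\rho_i)\quad\text{subject to } a_i\cdot z+\rho_i\le0,\quad i\in J.\tag{4}$$

Suppose a feasible $z$ has negative value. By adding a large multiple of a nonzero critical direction, we may take $|z|$ as large as we please. Then $x=z/|z|^2$ is close to $0$, and the program of Lemma 1 has

$$\tilde f_i(x)=(a_i\cdot z+\rho_i)/|z|^2,\quad i\in J.$$

Its other constraints hold at $x$ by continuity. This gives (3) with $\varepsilon=0$, contrary to (i). So (4) is infeasible or has optimal value zero.

If (4) is infeasible, Farkas' lemma gives $w\ge0$, supported in $J$, with $\sum w_ia_i=0$ and $\sum w_i\rho_i>0$. The qualification forces $\tau\neq0$, and normalizing gives (2) and (b).

If the value is zero, linear programming duality gives $w'\ge0$ with

$$\sum_{i\in P}(a_i\cdot z+\rho_i)+\sum_{i\in J}w_i'(a_i\cdot z+\rho_i)=0\quad\text{for all }z.$$

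Every objective has a positive coefficient here, and normalizing gives (2) and (a). ∎

*Remark 1.* The critical direction is needed. Minimize $x$ subject to $-x\le0$ and $x-1\le0$, with moduli $-1,0,0$. The cuts at $0$ form a 0-certificate, because $x-x^2\ge0$ on $[0,1]$, but (iii) fails. The use of (4) is related to the hidden convexity of quadratics with a common Hessian; see Beck [4].

## 3. Approximate Certificates

We now treat the case in which Egudo's sum is negative. The hypotheses are as follows.

(H1) The functions $f_i$, $i\in J$, are $C^2$ near $0$, and $q\le n$.

(H2) Up to scale, the vectors $a_i$, $i\in J$, satisfy exactly one linear relation $\sum w_ia_i=0$. All its coefficients are positive, and $\sum_{i\in P}w_i=1$.

Thus $T=\{\xi:a_i\cdot\xi=0,\ i\in J\}$ has dimension $d=n-q+1\ge1$. Restricting quadratic forms to $T$, define

$$\lambda=-\sum_{i\in J}w_i\rho_i,\qquad H=\tfrac12\sum_{i\in J}w_i\nabla^2f_i(0)\big|_T,\qquad A_i=w_i\big(\tfrac12\nabla^2f_i(0)-\rho_iI\big)\big|_T .$$

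Then $A_i\succeq0$ and $A:=\sum A_i=H+\lambda I$.

(H3) $\lambda>0$ and $H\succ0$.

(H4) The origin is the only point with $f_i\le0$ for all $i\le p+m$, and at least one of the $p+m$ moduli is positive.

By *nondegenerate* we mean (H1), (H2) and $H\succ0$. The last part of (H4) holds, for instance, if one constraint confines $x$ to a ball.

**Definition 2.** For $t\ge1$ let

$$\mathcal C(t)=\{C:0\preceq C\preceq I,\ \det(I-C)\ge t^{-2}\},$$

a compact convex set of symmetric operators on $T$. The *cost region* $\mathcal R$ is the set of vectors $(t_i)_{i\in J}$ for which there are $C_i\in\mathcal C(t_i)$ with

$$\sum_{i\in J}A_i^{1/2}C_iA_i^{1/2}\succeq\lambda I.\tag{5}$$

Let $\Delta$ be the least $t$ such that $(t,\dots,t)\in\mathcal R$.

Under (H3), the choice $C_i=cI$ satisfies (5) for some $c<1$, so $\Delta$ exists. Since $\mathcal C(1)=\{0\}$, we have $\Delta>1$.

*Remark 2.* The operator $A_i$ is the curvature of $w_if_i$ beyond what its modulus guarantees. The theorems below say, roughly, that exhibiting the part $A_i^{1/2}C_iA_i^{1/2}$ costs $\det(I-C_i)^{-1/2}$ evaluations per scale, and that these parts must make up the deficit $\lambda$. The region $\mathcal R$ is convex in the variables $\log t_i$, and finding $\Delta$ is a convex problem akin to those of [16].

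We begin with the construction of certificates. It requires a covering of an ellipsoidal shell that loses only a polynomial factor against the volume bound. The estimates in [1, 7] have larger error terms, so we give a proof. It combines Newton's argument that a homeoid exerts no force in its interior (see [11]) with the random covering method of Rogers [15].

**Lemma 2.** *Let $0\prec G_0\preceq I$ on $\mathbb R^d$. Put $\|x\|=(x^TG_0x)^{1/2}$ and $t=(\det G_0)^{-1/2}$. There is a set $U$ of at most $4d^2\log^2(24d)\,t$ points such that the Euclidean distance from $x$ to $U$ is at most $\|x\|$ whenever $1\le\|x\|\le2$.*

*Proof.* Put

$$\kappa=\frac1{4d},\qquad G=(1-2\kappa)^2G_0,\qquad C=I-G,\qquad Q=GC^{-1}=C^{-1}-I.$$

Then $C\succeq2\kappa I$ and $(\det G)^{-1/2}\le2t$. Let $\mu$ be the measure with density $(\kappa^2+v^TQv)^{-d/2}$. Let $B_z$ be the Euclidean ball with center $z$ and radius $(\kappa^2+z^TGz)^{1/2}$. This radius is at most $(1-2\kappa)\|z\|+\kappa$.

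We claim that $\mu(B_z)$ does not depend on $z$. The ball is $\{v:\Phi(z,v)\ge0\}$, where

$$\Phi(z,v)=\kappa^2+z^TGz-|z-v|^2=\kappa^2+v^TQv-(v-Cz)^TC^{-1}(v-Cz).$$

So $Cz$ is an interior point, and $\nabla_z\Phi=2(v-Cz)$. Use polar coordinates $v=Cz+s\omega$. On the boundary of $B_z$ the density equals $(s^2\omega^TC^{-1}\omega)^{-d/2}$. Hence

$$\nabla_z\,\mu(B_z)=\int_{|\omega|=1}\frac{2\omega\,(\omega^TC^{-1}\omega)^{-d/2}}{|\partial_s\Phi|}\,d\omega,$$

where $\partial_s\Phi$ is taken at the positive root of $s\mapsto\Phi(z,Cz+s\omega)$. The derivative of a quadratic has the same absolute value at its two roots. So the integrand is odd in $\omega$, and the claim follows.

Let $\omega_d$ be the volume of the unit ball. For $0<|v|\le1$ and $\omega=v/|v|$ we have $1+v^TQv\le\omega^TC^{-1}\omega$. Therefore

$$\mu(B_z)=\mu(B_0)=\int_{|v|\le1}\frac{dv}{(1+v^TQv)^{d/2}}\ge\frac1d\int_{|\omega|=1}\frac{d\omega}{(\omega^TC^{-1}\omega)^{d/2}}=\omega_d(\det C)^{1/2}.$$

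If $\|z\|\le3$, then $B_z\subset\{\|v\|\le6\}\subset\mathcal E:=\{v^TQv\le72d\}$. Moreover,

$$\mu(\mathcal E)\le d\,\omega_d(\det Q)^{-1/2}\int_0^{\sqrt{72d}}\frac{ds}{\sqrt{\kappa^2+s^2}}\le\tfrac32\,d\,\omega_d(\det Q)^{-1/2}\log(24d).$$

Since $QC=G$, we obtain $\mu(\mathcal E)/\mu(B_z)\le3dt\log(24d)$.

Choose $\lceil3d^2t\log^2(24d)\rceil$ independent points according to $\mu$, normalized on $\mathcal E$. Call $z$ *missed* if $B_z$ contains none of them. Each $z$ with $\|z\|\le3$ is missed with probability at most $(24d)^{-d}$. For some choice of points, the missed part of $\{\|z\|\le3\}$ therefore has volume at most $t\,\omega_d(\kappa/2)^d$.

Call $x$ *bad* if $1\le\|x\|\le2$ and every chosen point is farther than $\|x\|$ from $x$. Every $z$ within $\kappa/2$ of a bad $x$ is missed, since otherwise some chosen point would be within $(1-2\kappa)\|x\|+2\kappa\le\|x\|$ of $x$. So a maximal $\kappa$-separated set of bad points has at most $t$ elements. Adding it to the chosen points gives $U$. ∎

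In the rest of this section, $M$ denotes positive constants independent of $\varepsilon$ and of the sample.

**Theorem 2 (Upper Bound).** *Assume (H1)–(H4), and let $(t_i)\in\mathcal R$. For all small $\varepsilon>0$ there is an ε-certificate with*

$$\#S_i\le5d^2\log^2(24d)\;t_i\log(1/\varepsilon)\quad\text{for all } i\in J,$$

*and with $\#S_i\le M$ for $i\notin J$.*

*Proof.* Take $C_i$ as in (5), and put $G_i=\frac d{d+1}(I-C_i)$. Then $(\det G_i)^{-1/2}\le\sqrt e\,t_i$ and

$$\sum_{i\in J}A_i^{1/2}G_iA_i^{1/2}\preceq\frac d{d+1}H.\tag{6}$$

Let $U_i\subset T$ be given by Lemma 2 for $G_i$. For an integer $\ell$ to be chosen, put $V_i=\{0\}\cup\bigcup_{j=0}^{\ell}2^{-j}U_i$. For each $\zeta\in T$ with $\zeta^TG_i\zeta\le4$ there is $v\in V_i$ with

$$|\zeta-v|^2\le\zeta^TG_i\zeta+M4^{-\ell},\qquad |v|\le2|\zeta|.\tag{7}$$

Indeed, use Lemma 2 if $\zeta^TG_i\zeta\ge4^{-\ell}$, and take $v=0$ otherwise. Let $S_i$ contain $(A_i^{1/2})^+V_i$, where $+$ denotes the pseudoinverse.

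By Lemma 1 it suffices to exclude every $x$ such that $F_i(x)\le0$ for all $i$ and $F_k(x)<-\varepsilon$ for some $k\in P$. First let $x$ be such a point near $0$. The cuts at $0$ give $a_i\cdot x\le M|x|^2$ for $i\in J$, so $|a_i\cdot x|\le M|x|^2$ by (H2). If $\xi$ is the orthogonal projection of $x$ on $T$, it follows that

$$|x-\xi|\le M|x|^2,\qquad \varepsilon<-a_k\cdot x-\rho_k|x|^2\le M|x|^2.\tag{8}$$

Choose $v_i$ by (7) for $\zeta_i=A_i^{1/2}\xi$, and put $u_i=(A_i^{1/2})^+v_i$. Then $|u_i|\le M|x|$. Also $(\xi-u_i)^TA_i(\xi-u_i)\le|\zeta_i-v_i|^2$, because $A_i^{1/2}u_i$ is the projection of $v_i$ on a subspace containing $\zeta_i$. The cut at $u_i$ and Taylor's formula give

$$w_iF_i(x)\ge w_if_i(x)-|\zeta_i-v_i|^2-o(|x|^2),$$

uniformly in $\ell$. Since $\sum w_if_i(x)=\xi^TH\xi+o(|x|^2)$, summing and using (6) and (7) yields

$$0\ge\sum_{i\in J}w_iF_i(x)\ge\frac{\xi^TH\xi}{d+1}-o(|x|^2)-M4^{-\ell}.$$

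By (H3) there is $r>0$, independent of $\ell$, such that $|x|\le r$ forces $|x|^2\le M4^{-\ell}$. This contradicts (8) for a suitable $\ell=\frac12\log_2(1/\varepsilon)+O(1)$.

It remains to exclude $|x|\ge r$. For a function with positive modulus, the cut at $0$ is positive outside some ball. At each point $u$ of the remaining compact set, some $f_i(u)>0$ by (H4), and the cut at $u$ is positive near $u$. Finitely many such cuts, independent of $\varepsilon$, exclude this set, and we add their points to the sample. The count follows from $4\sqrt e/(2\log2)<5$. ∎

For the converse, different functions may use different sample points to exclude the same $x$. We therefore test all the functions against one Gaussian distribution, chosen by separation. Put

$$h_t(K)=\max_{C\in\mathcal C(t)}\operatorname{tr}(CK),\qquad \beta(t)=\frac{t-1}{\log\big(4dt/(t-1)\big)}\quad(t>1).$$

**Lemma 3.** *A vector $(t_i)$ with all $t_i>1$ lies in $\mathcal R$ if and only if*

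$$\sum_{i\in J} h_{t_i}(A_i^{1/2}KA_i^{1/2})\ge\lambda\operatorname{tr}K\quad\text{for all }K\succeq0.$$

*Proof.* The left sides of (5) form a compact convex set. It misses the closed convex set $\{X:X\succeq\lambda I\}$ exactly when some functional $\operatorname{tr}(K\,\cdot)$ is, by a positive margin, smaller on the first set than on the second. The infimum on the second set is finite only if $K\succeq0$, and then equals $\lambda\operatorname{tr}K$. ∎

For a finite set $V\subset T$ define

$$\Gamma_V(\zeta)=\max_{v\in V\cup\{0\}}(2v\cdot\zeta-|v|^2).$$

The next lemma adapts the reverse water-filling bound of rate-distortion theory [6, Chapter 10]. The additional point is that each element of $V$ is useful on only a short range of scales.

**Lemma 4.** *Let $Z$ be a centered Gaussian vector in $T$ with covariance $K\succ0$, and let $t>1$. Let $s$ be independent of $Z$ and uniform on an interval of length $L$. If $\#V\le\beta(t)L/12$, then*

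$$\mathbb E\,\Gamma_{e^sV}(Z)\le h_t(K).$$

*Proof.* Take $K=\operatorname{diag}(\nu_1,\dots,\nu_d)$ with $\nu_1$ largest. After rescaling $Z$ and $V$ together, we may assume $\prod_j\max(1,\nu_j)=t^2$. Then $C=\operatorname{diag}((1-1/\nu_j)_+)$ belongs to $\mathcal C(t)$. It suffices to show that $Y=\Gamma_{e^sV}(Z)-Z^TCZ$ has nonpositive mean.

Let $Z'$ be centered Gaussian with covariance $K'=\operatorname{diag}(\min(1,\nu_j))\preceq I$. Comparison of densities gives

$$\mathbb E\big[e^{-Z^TCZ/2}\varphi(Z)\big]=t^{-1}\,\mathbb E\varphi(Z')\quad\text{for measurable }\varphi\ge0.\tag{9}$$

Put

$$\alpha=1-1/t,\qquad \delta=\Big(\frac{\alpha}{4d}\Big)^2,\qquad r_1=\delta\sqrt{\nu_1},\qquad r_2=\sqrt{d\nu_1/\delta},$$

and let $\Omega=\{z:r_1\le|z|\le r_2\}$. The density of the first coordinate gives $\mathbb P(|Z|<r_1)\le\delta$, and Markov's inequality gives $\mathbb P(|Z|>r_2)\le\delta$. Also $Y\le Z^T(I-C)Z$. The right side has the law of $|Z'|^2$, so its second moment is at most $3d^2$. By the Cauchy–Schwarz inequality,

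$$\mathbb E[Y;Z\notin\Omega]\le d\sqrt{6\delta}.\tag{10}$$

Define

$$k(v)=\mathbb E\big[(e^{v\cdot Z'-|v|^2/2}-1)_+;\,Z'\in\Omega\big].$$

The exponential is at most $R_v=e^{v\cdot Z'-v^TK'v/2}$, which is the density of the law of $Z'+K'v$ relative to that of $Z'$. This has three consequences.

- If $|v|\le1$, then $k(v)\le(\operatorname{Var}R_v)^{1/2}\le(e^{|v|^2}-1)^{1/2}\le2|v|$.
- For every $v$, we have $k(v)\le\mathbb P(Z'+K'v\in\Omega)\le1$.
- If $0<|v|\le r_1/2$, then this probability is at most $\mathbb P(|Z'|\ge|v|)\le d/|v|^2$.

In addition, $k(v)=0$ if $|v|\ge2r_2$. So for every $v$,

$$\int_{\mathbb R}k(e^sv)\,ds\le\int_0^\infty\min\Big(2r,1,\frac d{r^2}\Big)\frac{dr}r+\log\frac{4r_2}{r_1}=\frac32+\log(8d\delta^{-3/2})\le6\log\frac{4d}\alpha.$$

Now $e^{\Gamma_V(z)/2}\le1+\sum_{v\in V}(e^{v\cdot z-|v|^2/2}-1)_+$. Applying this to $e^sV$, and using (9) and the bound on $\#V$, we get

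$$\mathbb E[e^{Y/2};Z\in\Omega]\le\frac1t\Big(1+\frac{t-1}2\Big)=1-\frac\alpha2.$$

Since $Y\le2(e^{Y/2}-1)$, it follows that $\mathbb E[Y;Z\in\Omega]\le-\alpha+4\delta$. Adding (10) gives $\mathbb EY\le-\alpha+\alpha(1+\sqrt6)/4<0$. ∎

**Theorem 3 (Lower Bound).** *Assume (H1)–(H3), and let $(t_i)\notin\mathcal R$ with all $t_i>1$. For all small $\varepsilon>0$, every ε-certificate has*

$$\#S_i>\tfrac1{25}\,\beta(t_i)\log(1/\varepsilon)\quad\text{for at least one }i\in J.$$

*Proof.* By Lemma 3 and continuity, there are $K\succ0$ of trace one and $\gamma>0$ such that, with $B_i=A_i+\gamma I$,

$$\lambda':=\sum_{i\in J}h_{t_i}(B_i^{1/2}KB_i^{1/2})<\lambda.$$

Let $S$ be an ε-certificate. All neighborhoods of $0$ below are independent of $S$ and $\varepsilon$.

For $i\in J$ put $\psi_i(x)=F_i(x)-a_i\cdot x-\rho_i|x|^2$. This is a maximum of at most $\#S_i$ affine functions, and near $0$

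$$0\le\psi_i(x)\le f_i(x)-a_i\cdot x-\rho_i|x|^2\le M|x|^2.\tag{11}$$

By convexity, $\psi_i$ has Lipschitz constant at most $Mr$ on a small ball $|x|\le r$.

Let $\xi\in T$ be small. Put $c_i=F_i(\xi)=\rho_i|\xi|^2+\psi_i(\xi)$ and $\bar c=\sum w_ic_i/\sum w_i$. The vector $(\bar c-c_i)_{i\in J}$ is orthogonal to $w$. By (H2) there is $\eta$ with $a_i\cdot\eta=\bar c-c_i$ for all $i\in J$ and $|\eta|\le M|\xi|^2$. Hence

$$F_i(\xi+\eta)\le\bar c+M|\xi|^3,\quad i\in J,$$

while $F_i\le f_i<0$ at $\xi+\eta$ for $i\notin J$. If the right side were less than $-\varepsilon$, Lemma 1 would give a consistent program satisfying (3). Therefore

$$\sum_{i\in J}w_i\psi_i(\xi)\ge\lambda|\xi|^2-M(\varepsilon+|\xi|^3).\tag{12}$$

Next regard $w_i\psi_i|_T$ as a function of $\zeta=B_i^{1/2}\xi$. By (11) and Taylor's formula, it is at most $|\zeta|^2$ on some ball $|\zeta|\le r$. Let $2v\cdot\zeta-c$ be one of its affine pieces. If $|v|\le r$, evaluation at $\zeta=v$ gives $c\ge|v|^2$. If $|v|>r$, evaluation at $\zeta=rv/|v|$ gives $c\ge r|v|$, so the piece is nonpositive on $|\zeta|\le r/2$.

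Let $V_i$ be the set of vectors $v$ of the first kind, so that $\#V_i\le\#S_i$. Then $w_i\psi_i(\xi)\le\Gamma_{V_i}(B_i^{1/2}\xi)$ near $0$. By (12) there is $r_0>0$ with

$$\sum_{i\in J}\Gamma_{V_i}(B_i^{1/2}\xi)\ge\lambda|\xi|^2\,\mathbf 1_{\{|\xi|\le r_0\}}-M(\varepsilon+|\xi|^3)\quad\text{for all }\xi\in T.$$

Substitute $\xi=e^{-s}X$, where $X$ is centered Gaussian with covariance $K$, and multiply by $e^{2s}$. This gives

$$\sum_{i\in J}\mathbb E\,\Gamma_{e^sV_i}(B_i^{1/2}X)\ge\lambda\,\mathbb E\big[|X|^2;|X|\le r_0e^s\big]-M(\varepsilon e^{2s}+e^{-s}).$$

Since $\mathbb E|X|^2=1$, there is a constant $s_0$ such that the right side exceeds $\lambda'$ whenever $s_0\le s\le\frac12\log(1/\varepsilon)-s_0$. For small $\varepsilon$, this interval has length $L\ge\frac{12}{25}\log(1/\varepsilon)$.

If the conclusion failed, every $V_i$ would satisfy $\#V_i\le\beta(t_i)L/12$. By Lemma 4, the average of the left side over the interval would then be at most $\lambda'$, a contradiction. ∎

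**Corollary 1.** *Assume (H1)–(H4). Let $N(\varepsilon)$ be the least number of distinct points in an ε-certificate. Then*

$$\frac{\beta(\Delta)}{25}\le\liminf_{\varepsilon\to0}\frac{N(\varepsilon)}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{\log(1/\varepsilon)}\le5qd^2\log^2(24d)\,\Delta .$$

*If $\Delta\ge2$, the left side is at least $\Delta/(50\log 8d)$. In all cases*

$$\Delta\ge\exp\Big(\frac{\lambda d}{2\sum_{i\in J}\|A_i\|_{\rm op}}\Big).$$

*Proof.* Apply Theorem 2 with all $t_i=\Delta$. Apply Theorem 3 with all $t_i=t\in(1,\Delta)$, and let $t\to\Delta$. For the last inequality, take traces in (5) and use $\operatorname{tr}C_i\le-\log\det(I-C_i)\le2\log\Delta$. ∎

Thus one point suffices when Egudo's sum is nonnegative and the multipliers are positive. When the sum is negative and bounded away from zero, and $\sum\|A_i\|_{\rm op}$ stays bounded, the cost per scale is exponential in $d$.

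## 4. Comparison with the Lagrangian

Egudo's argument passes through the single function $\sum w_if_i$. With the one operator $A=H+\lambda I$ in place of the $A_i$, inequality (5) reads $C\succeq\lambda A^{-1}$, and the cost becomes

$$D=\det(I+\lambda H^{-1})^{1/2}.$$

This is the value that the reduced Hessian of the Lagrangian suggests. It equals $\Delta$ only in a special case.

**Theorem 4 (Comparison).** *Assume (H1)–(H3). Every $(t_i)\in\mathcal R$ has $\prod t_i\ge D$, and*

$$D^{1/q}\le\Delta\le D.$$

*Moreover, $\Delta=D$ if and only if every $A_i$ is a scalar multiple of $A$.*

*Proof.* The map $R:\xi\mapsto(A_i^{1/2}A^{-1/2}\xi)_{i\in J}$ is an isometry of $T$ into $T^q$. Inequality (5) says that

$$R^T\operatorname{diag}(I-C_i)\,R\preceq I-\lambda A^{-1}.$$

The right side has determinant $D^{-2}$. The block diagonal operator has eigenvalues in $(0,1]$. By interlacing, the left side therefore has determinant at least $\prod\det(I-C_i)\ge\prod t_i^{-2}$. So $\prod t_i\ge D$, and $\Delta\ge D^{1/q}$.

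Given $K\succeq0$, put $K_i=K^{1/2}A_iK^{1/2}$. This is orthogonally similar to $A_i^{1/2}KA_i^{1/2}$, so $h_t$ has the same value on both. Likewise $\sum K_i$ is orthogonally similar to $A^{1/2}KA^{1/2}$. Hence some orthogonal conjugate $C'$ of $\lambda A^{-1}$ satisfies $\operatorname{tr}(C'\sum K_i)=\lambda\operatorname{tr}K$. Since $C'\in\mathcal C(D)$,

$$\sum_{i\in J}h_D(K_i)\ge\sum_{i\in J}\operatorname{tr}(C'K_i)=\lambda\operatorname{tr}K.\tag{13}$$

Lemma 3 now gives $\Delta\le D$.

Suppose $A_i=c_iA$ for all $i$, and let $C_i\in\mathcal C(\Delta)$ satisfy (5). The convex combination $\sum c_iC_i$ lies in $\mathcal C(\Delta)$ and dominates $\lambda A^{-1}$. Hence $\Delta\ge D$.

Conversely, suppose $\Delta=D$. For $0<c<1$, Lemma 3 gives $K\succeq0$ of trace one with $\sum h_{D^c}(K_i)<\lambda$. Concavity of $\log\det$ gives $c\,\mathcal C(D)\subset\mathcal C(D^c)$, so $c\sum h_D(K_i)<\lambda$. Letting $c\to1$ along a subsequence, we obtain $K$ of trace one with equality in (13).

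Then $C'$ maximizes $\operatorname{tr}(CK_i)$ over $\mathcal C(D)$ for each $i$. Since $0\prec C'\prec I$, only the determinant constraint is active, and the multiplier rule gives $K_i=\theta_i(I-C')^{-1}$ with $\theta_i\ge0$. The sum $K^{1/2}AK^{1/2}$ is nonzero and is a multiple of $(I-C')^{-1}$, so it is invertible. Thus $K$ is invertible, and $A_i=(\theta_i/\sum_j\theta_j)A$. ∎

**Corollary 2.** *For $p\ge3$ and $k\ge1$ there are two quadratic programs with $p$ objectives in $pk+p-1$ variables that satisfy (H1)–(H4). They have the same best moduli, the same gradients and multipliers at $x^0$, and the same Lagrangian. One has $\Delta=D^{1/q}=2^{k/2}$, and the other has $\Delta=D=2^{pk/2}$.*

*Proof.* Write $x=(\xi,\eta)$, where $\xi=(\xi_1,\dots,\xi_p)\in(\mathbb R^k)^p$, and $\eta\in\mathbb R^p$ has coordinate sum zero. Impose $|x|^2-1\le0$, with modulus $1$. Take as objectives either

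$$\eta_i+2p\eta_i^2+2p|\xi_i|^2-|x|^2\qquad\text{or}\qquad \eta_i+2p\eta_i^2+2|\xi|^2-|x|^2,\qquad i\in P.$$

In both programs the best modulus of each objective is $-1$, the multipliers at $0$ are $\tau_i=1/p$ and $y=0$, and the Lagrangian is $|x|^2$. So (H1)–(H4) hold, with $q=p$, $T=\{\eta=0\}$, $H=I$, $\lambda=1$ and $D=2^{pk/2}$.

In the first program $A_i=2\Pi_i$, where $\Pi_i$ is the projection on the block $\xi_i$. The choice $C_i=\Pi_i/2$ satisfies (5) and gives $\Delta\le2^{k/2}$. In the second program $A_i=(2/p)I$. Theorem 4 now gives both values of $\Delta$. ∎

*Remark 3.* Theorem 2 asserts that certificates exist; it says nothing about the arithmetic needed to find or check them. Theorems 2–4 also require unique positive multipliers. Solutions with a vanishing objective multiplier, which include solutions that are not properly efficient in the sense of Geoffrion [9], are covered here only by Theorem 1.
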